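# A Linear Rate for the Minimum-Norm Solution of Semialgebraic Split Feasibility Problems by an Extrapolated Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how fast the Tikhonov-regularized gradient algorithm can deliver the minimum-norm solution of a consistent split feasibility problem whose two convex sets are semialgebraic. We show that an explicit linear combination of the iterates of one run has error at most $2^{-m}$ after $O(m)$ gradient evaluations, provided that one integer parameter exceeds a problem-dependent threshold. No constraint qualification, strict complementarity or growth condition is needed. We also determine what is possible without tuning. One gradient method with predetermined coefficients can have error at most $\varepsilon_n$ after $n$ evaluations, for all large $n$ on each such problem with $\|A\|\le1$, if and only if $\ln(1/\varepsilon_n)=o(n)$. The linear rate extends to semialgebraic nonexpansive maps that have a fixed point. The results are asymptotic and the constants are very large. For general convex sets, methods with predetermined coefficients admit no common rate.

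**Key words:** *split feasibility problem, minimum-norm solution, gradient algorithm, extrapolation, semialgebraic set*

**Mathematics Subject Classification:** *90C25, 65K05, 65B05, 14P10*

## 1 Introduction

Given nonempty closed convex sets $C\subset\mathbb R^N$, $Q\subset\mathbb R^M$ and an $M\times N$ matrix $A$, the split feasibility problem (SFP) asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1.1}$$

The problem is due to Censor and Elfving [9], and its standard solver is Byrne's CQ algorithm [8]. We assume that (1.1) is consistent and write $\tilde x$ for its solution of least norm. Xu [21] approximated $\tilde x$ by Tikhonov regularization. Qu and Liu [18] moved both constraints into the function

$$f(x)=\tfrac12\|(I-P_C)x\|^2+\tfrac12\|(I-P_Q)Ax\|^2,$$

where $P_C,P_Q$ are the projections. They proved that, for suitable vanishing parameters, the iteration

$$x^{k+1}=x^k-\gamma_k\big(\nabla f(x^k)+\alpha_kx^k\big) \tag{1.2}$$

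converges to $\tilde x$. They gave no rate.

Convergence can be very slow. Take $C=\mathbb R$, $Ax=(x,0)$ and $Q=\{(u,v):v\ge(u-1)^{2j}\}$. Then $f'(x)\sim2j(x-1)^{4j-1}$ near $\tilde x=1$. The regularized minimizer has error of order $\alpha^{1/(4j-1)}$, and the CQ algorithm has error of order $k^{-1/(4j-2)}$.

The known theory reflects such examples. For semialgebraic data, error bounds give rates that are powers of $1/k$ [6, 12]. Inertial versions of (1.2) also have power rates for the objective values [1]. Linear rates are known under additional conditions, such as cone reducibility with a relative interior condition [20] or quadratic growth [11]. Davis, Drusvyatskiy and Jiang [10] obtained a local, nearly linear rate with adaptive steps, for smooth functions with fourth-order growth and a constant rank condition. The ellipsoid method needs no such condition, but it is adaptive and stores an $N\times N$ matrix.

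In this paper we show that, for semialgebraic sets, the slow iterates of (1.2) determine $\tilde x$ to exponential accuracy. We run (1.2) with a constant step and return a prescribed linear combination of the iterates. For all sufficiently large values of one integer parameter, this gives accuracy $\varepsilon$ with $O(\ln(1/\varepsilon))$ gradients and $O(N)$ storage (Theorem 3.3). Letting the parameter grow removes the tuning and attains every subexponential rate. This is the best possible common rate for methods with predetermined coefficients (Theorem 3.5). We know of no earlier method of this kind that beats every power of $1/k$ on all semialgebraic problems.

Several ideas come from earlier work. Extrapolation along a penalty path goes back to Fiacco and McCormick [14], and Bach [2] used Richardson extrapolation to improve smoothing and regularization. Morgan, Sommese and Wampler [17] extrapolated fractional power series to the singular endpoint of a homotopy. Applied here, their idea would require $O(m)$ regularized problems to be solved to $O(m)$ digits each, at a total cost of $O(m^2)$. Bewley and Kohlberg [4] used a real closed field of series to study a nonexpansive recursion, and our coefficient estimate is of Maillet type [16]. The new point is that the unconverged iterates of a single run follow an analytic curve through $\tilde x$ with exponential accuracy, although $\nabla f$ need not be differentiable.

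Section 2 constructs this curve. Section 3 gives the algorithm, its rate and the lower bounds. Section 4 concludes.

## 2 Preliminaries

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities. A map is semialgebraic if its graph is. We work under the following assumption.

**(A)** The map $F:\mathbb R^N\to\mathbb R^N$ is semialgebraic, has a zero, and satisfies
$$\langle F(x)-F(y),x-y\rangle\ge\|F(x)-F(y)\|^2\quad\text{for all }x,y.$$

We write $\Gamma$ for the graph of $F$ and $\tilde x$ for its zero of least norm.

For a consistent SFP with semialgebraic $C$ and $Q$, (A) holds for $F=\nabla f/L$ with any $L\ge1+\|A\|^2$, and the zeros of $F$ are the solutions of (1.1). This follows from [18, Theorem 2.5], the Baillon–Haddad theorem [3] and the Tarski–Seidenberg theorem [5]. Assumption (A) also holds for $F=(I-T)/2$ when $T$ is semialgebraic, nonexpansive and has a fixed point.

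**Lemma 2.1** ([3, Chapters 4 and 23])**.** *Let (A) hold.*

1. *For $\alpha>0$, the equation $F(x)=\alpha(v-x)$ has a unique solution $J_\alpha(v)$, and $J_\alpha$ is nonexpansive. The path $J_\alpha(0)$ is continuous and tends to $\tilde x$ as $\alpha\to0$.*
2. *The map $I-\gamma F$ is nonexpansive for $0\le\gamma\le2$. Hence $(1-\alpha)I-F$ is $(1-\alpha)$-Lipschitz for $0<\alpha\le\frac12$.*

**Lemma 2.2** ([5, Sections 5.2, 2.7, 2.6 and 3.3])**.**

1. *A first-order statement about ordered fields, with real parameters, that holds in $\mathbb R$ holds in every real closed field containing $\mathbb R$.*
2. *A closed semialgebraic set is a finite union of sets $\{g_1\ge0,\dots,g_l\ge0\}$ with polynomials $g_i$.*
3. *Let $\varphi,\psi$ be continuous semialgebraic functions on a compact set, with $\varphi=0$ wherever $\psi=0$. Then $|\varphi|\le B|\psi|^\nu$ for some $B$ and some rational $\nu\in(0,1]$.*
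4. *The singular points of an irreducible real algebraic set $V$ form a proper algebraic subset, and proper algebraic subsets have smaller dimension. Near a nonsingular point, $V$ is a smooth manifold. Its tangent space is the common kernel of the differentials of generators of the ideal of $V$.*

The next lemma replaces differentiability of $F$.

**Lemma 2.3.** *Let (A) hold. There is a finite family $\mathcal P$ of polynomials on $\mathbb R^{2N}$ with the following property. If $z\in\Gamma$, and $Dg(z)(\dot x,\dot y)=0$ for every $g\in\mathcal P$ that vanishes at $z$, then $\langle\dot x,\dot y\rangle\ge0$.*

*Proof.* We show, by induction on the dimension of an algebraic set $V$, that some finite family works for all $z\in\Gamma\cap V$. The empty set is trivial. Enlarging a family preserves the property, so we may assume that $V$ is irreducible.

Fix a description of $\Gamma$ by polynomials. Let $V'$ consist of the singular points of $V$ and the zeros in $V$ of those describing polynomials that do not vanish identically on $V$. The induction hypothesis gives a family for $V'$. Add to it generators of the ideal of $V$.

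If $z\in(\Gamma\cap V)\setminus V'$, all describing polynomials have constant sign on $V$ near $z$. So a neighborhood of $z$ in $V$ lies in $\Gamma$. A vector $(\dot x,\dot y)$ as in the statement is then the velocity of a smooth curve in $\Gamma$ through $z$, and monotonicity of $F$ gives $\langle\dot x,\dot y\rangle\ge0$. Finally take $V=\mathbb R^{2N}$. □

We next introduce formal variables $\delta,\alpha,\tau$. They will stand for the decay exponent of the regularization parameter, the parameter itself, and the reciprocal of the time.

A *monomial* is an expression $\tau^c\alpha^b\delta^a$ with rational exponents. It is *small* if the first nonzero number among $c,b,a$ is positive. For a positive integer $p$, put

$$\xi_1=\delta^{1/p},\qquad \xi_2=\alpha^{1/p}\delta^{-p},\qquad \xi_3=\tau^{1/p}\alpha^{-p}. \tag{2.1}$$

"For suitable $p$" will mean "for all multiples $p$ of some positive integer". With $b'=b+p^2c$ we have

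$$\tau^c\alpha^b\delta^a=\xi_3^{\,pc}\,\xi_2^{\,pb'}\,\xi_1^{\,p(a+p^2b')}.$$

So, for suitable $p$, a given small monomial equals $\xi^\beta$ with $\beta\in\mathbb Z_{\ge0}^3$ and $\beta\ne0$.

Let $\mathcal O_p$ be the ring of real power series in $\xi_1,\xi_2,\xi_3$ that converge near the origin. Since each $\xi_i$ is small, $\mathcal O_p\subset\mathcal O_{p'}$ for suitable $p'$. A *convergent element* is a monomial times a member of some $\mathcal O_p$. Convergent elements form a ring, and $\mathcal K$ denotes the subring of those that do not involve $\tau$.

Let $\mathcal R$ be the ring of formal series $u=\sum_{c\in\mathbb Q}u_c\tau^c$ with $u_c\in\mathcal K$ that have only finitely many nonzero terms below each exponent. It contains all convergent elements. The *order* $\operatorname{ord}u$ is the least $c$ with $u_c\ne0$, and $\operatorname{ord}0=\infty$. For vectors and matrices we take the least order of an entry.

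**Lemma 2.4.**

1. *A nonzero convergent element equals $\mu e$, where $\mu$ is a monomial, $e\in\mathcal O_p$ for suitable $p$, and $e(0)\ne0$.*
2. *$\mathcal R$ is a real closed field, complete for the metric $2^{-\operatorname{ord}(u-v)}$. In its ordering, $\mu e$ has the sign of $e(0)$. Small monomials and elements of positive order are infinitesimal.*
3. *For suitable $p$, a convergent element lies in $\mathcal O_p$ if it is bounded in absolute value by a real number. It lies in $\xi_3\mathcal O_p$ if it has positive order.*

*Proof.* (1) The support of a power series has finitely many minimal elements. So the series is a finite sum $\sum\mu_ie_i$ with distinct monomials $\mu_i$ and convergent series satisfying $e_i(0)\ne0$. Factor out the $\mu_i$ for which all other ratios $\mu_j/\mu_i$ are small.

(2) We use the fact that a Henselian valued field with divisible value group and real closed residue field is real closed [13, Section 4.3]. By (1), $\mathcal K$ is a field. The exponent pair of $\mu$ defines a valuation on it, with lexicographically ordered value group $\mathbb Q^2$ and residue field $\mathbb R$. Its valuation ring is the union over $p$ of the rings of convergent series in $\xi_1,\xi_2$. This ring is Henselian by the analytic implicit function theorem. So $\mathcal K$ is real closed.

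The field $\mathcal R$ is complete for the valuation $\operatorname{ord}$, hence Henselian. Its value group is $\mathbb Q$ and its residue field is $\mathcal K$, so it is real closed.

Monomials are squares, and so is $e/e(0)$. If $u$ is a small monomial or has positive order, then $\eta\pm u$ are squares for every real $\eta>0$. This proves the statements about the ordering.

(3) By (1) and (2), in the first case $\mu$ is $1$ or is small. In the second case $\mu$ has $c>0$. □

In particular, $\|u\|\le\|v\|$ in $\mathcal R$ implies $\operatorname{ord}u\ge\operatorname{ord}v$.

One step of the algorithm will replace $(\delta,\alpha,\tau)$ by its *successor*
$$\big(\delta,\ \alpha(1+\tau)^{-\delta},\ \tau(1+\tau)^{-1}\big).$$
We therefore define a difference operator termwise by

$$\mathcal D\mu=\frac{\mu}{\alpha}\Big(1-(1+\tau)^{-c-b\delta}\Big),\qquad\mu=\tau^c\alpha^b\delta^a,$$

using the binomial series. Multiplying each term by its exponent $b$ is the operator $\alpha\,\partial/\partial\alpha$, which preserves $\mathcal K$. So $\mathcal D$ is an $\mathbb R$-linear operator on $\mathcal R$, and $\operatorname{ord}\mathcal Du\ge\operatorname{ord}u+1$.

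For an integer $n\ge0$, put $\mathcal D_nu=\tau^{-n}\mathcal D(\tau^nu)$. If $u\in\mathcal O_p$, then $\mathcal D_nu=(u-(1+\tau)^{-n}u^+)/\alpha$, where $u^+\in\mathcal O_p$ is obtained by substituting the successor. Explicitly,

$$\mathcal D_n\xi^\beta=-\xi^\beta\,\frac\tau\alpha\sum_{i\ge1}\binom{-s}{i}\tau^{i-1},\qquad s=n+\frac{\beta_3}p+\Big(\frac{\beta_2}p-p\beta_3\Big)\delta. \tag{2.2}$$

We call $\beta_2+\beta_3$ the *degree* of $\xi^\beta$. Since $\delta=\xi_1^p$, $\alpha=\xi_2^p\xi_1^{p^3}$ and $\tau/\alpha=\xi_3^p\alpha^{p^2-1}$, the operator $\mathcal D_n$ maps $\mathcal O_p$ into itself and does not lower degrees.

For $0<\rho\le1$ and $m\ge1$ we use the submultiplicative norm

$$\Big\|\sum_\beta u_\beta\xi^\beta\Big\|_m=\sum_\beta\|u_\beta\|\,\rho^{\beta_1+\beta_2+\beta_3}\,m^{-\beta_3/p}.$$

**Theorem 2.5.** *Let (A) hold. There are a positive integer $p$ and constants $\rho,\nu\in(0,1]$, $B\ge1$ such that, for every integer $m\ge1$, some $X_m\in\mathcal O_p^N$ has the following properties.*

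*(i) $\|X_m\|_m\le B$, and all terms of $X_m-\tilde x$ have positive degree.*

*(ii) Let $0<\lambda\le1$. Suppose that a triple $(\delta,\alpha,\tau)$ of positive numbers and its successor both satisfy*

$$\xi_1\le\rho,\qquad\xi_2\le\lambda\rho,\qquad\xi_3\le\lambda\rho\,m^{-1/p}. \tag{2.3}$$

*Then the values $y,y^+$ of $X_m$ at these two triples satisfy*

$$\|y^+-(1-\alpha)y+F(y)\|\le B\lambda^{\nu m}.$$

*Proof.* **Step 1: a formal trajectory.** By Lemma 2.2(1), $F$ and $J_\alpha$ extend to $\mathcal R^N$, and $J_\alpha$ remains nonexpansive. So the map $X\mapsto J_\alpha(\mathcal DX)$ raises the order of differences by at least $1$. By Banach's theorem it has a fixed point $X$. Thus

$$F(X)=Y,\qquad\text{where }Y=\alpha(\mathcal DX-X).$$

Lemmas 2.1(1) and 2.2(3) give a rational $\theta>0$ and a real $B_0$ such that $\|J_\alpha(0)-\tilde x\|\le B_0\alpha^\theta$ for $0<\alpha\le1$. This inequality also holds in $\mathcal R$. Starting the fixed point iteration at $0$ shows that $\operatorname{ord}(X-J_\alpha(0))\ge1$. Hence

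$$\alpha^{-\theta}(X-\tilde x)\ \text{ is bounded by a real number.} \tag{2.4}$$

By Lemma 2.2(1) and (2), there are real polynomials $g_1,\dots,g_l$ such that

$$\{g_1\ge0,\dots,g_l\ge0\}\subset\Gamma,\qquad g_i(X,Y)\ge0\ \text{ for all }i. \tag{2.5}$$

**Step 2: a nondegenerate polynomial equation.** Let $\phi$ be the vector of those members of $\mathcal P$ that vanish at $(X,Y)$, and put $\Phi(x,v)=\phi(x,\alpha(v-x))$. Let $E\subset\mathcal R^{2N}$ be the kernel of the Jacobian $D\Phi(X,\mathcal DX)$.

The property in Lemma 2.3 is first-order, so it holds in $\mathcal R$. For $(\dot x,\dot v)\in E$ it gives $\langle\dot x,\dot v-\dot x\rangle\ge0$, and therefore $\|\dot x\|\le\|\dot v\|$. Thus $E$ is the graph of a nonexpansive linear map $\dot v\mapsto\dot x$ on a subspace. Extend this map by zero on the orthogonal complement. We obtain a matrix $H$ with entries bounded by $1$ such that $(I,-H)$ vanishes on $E$. Consequently
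$$(I,-H)=\Lambda\,D\Phi(X,\mathcal DX)$$
for some matrix $\Lambda$ over $\mathcal R$.

Truncate $\Lambda$ at a sufficiently high power of $\tau$ to get $\Lambda'$, and put $\Psi=\Lambda'\Phi$. This polynomial map has convergent coefficients, and

$$\Psi(X,\mathcal DX)=0,\qquad\operatorname{ord}\big(D\Psi(X,\mathcal DX)-(I,-H)\big)>0. \tag{2.6}$$

**Step 3: an analytic fixed point equation.** Choose an integer $n\ge1$ such that all coefficients of $\Psi$ have order greater than $-n$, and every nonzero $g_i(X,Y)$ has order less than $n$. Write
$$X=X^\circ+\tau^nZ,$$
where $X^\circ$ collects the terms whose $\tau$-exponent is at most $n$. Then $\operatorname{ord}Z>0$ and $X^\circ$ is convergent. By (2.4) and Lemma 2.4(3), for suitable $p$ we have $X^\circ\in\mathcal O_p^N$, and $X^\circ-\tilde x$ is divisible by $\xi_2$.

Put $Y^\circ=\alpha(\mathcal DX^\circ-X^\circ)$ and

$$G(z,u)=z-\tau^{-n}\Psi(X^\circ+\tau^nz,\ \mathcal DX^\circ+\tau^nu).$$

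This is a polynomial in $(z,u)$ with convergent coefficients, and $Z=G(Z,\mathcal D_nZ)$. Its coefficients have the following properties.

- Those of the nonlinear terms have positive order, by the choice of $n$.
- The Jacobians of $\Psi$ at $(X^\circ,\mathcal DX^\circ)$ and $(X,\mathcal DX)$ differ by a matrix of positive order. By (2.6), the linear part of $G$ is therefore $(0,H)$ plus a matrix of positive order.
- The constant term has positive order, because every other term in $Z=G(Z,\mathcal D_nZ)$ does.

So, for suitable $p$, the coefficients of the linear terms $u_1,\dots,u_N$ lie in $\mathcal O_p$, and all other coefficients lie in $\xi_3\mathcal O_p$.

If $g_i(X,Y)>0$, then $g_i(X^\circ,Y^\circ)$ is also positive and has order less than $n$. By Lemma 2.4,

$$g_i(X^\circ,Y^\circ)=\mu_ie_i,\qquad e_i(0)>0,\qquad\tau^n/\mu_i\ \text{ is a small monomial}. \tag{2.7}$$

Fix one $p$ that is suitable for these finitely many elements.

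The map $\mathcal G(W)=G(W,\mathcal D_nW)$ preserves $\mathcal O_p^N$. On vectors of nonnegative order, it raises the order of differences by at least $1/p$. Hence the iterates $W_j=\mathcal G^j(0)$ lie in $\mathcal O_p^N$ and satisfy

$$\operatorname{ord}(W_j-Z)>j/p. \tag{2.8}$$

**Step 4: bounds uniform in $m$.** Below, $\rho$ is sufficiently small, and constants in $O(\cdot)$ depend on neither $m$ nor $\rho$. Let $\Pi$ delete all terms of degree greater than $m$.

If $\xi^\beta$ has degree at most $m$, then in (2.2) we have $\|s\|_m\le S:=(n+p+1)m$. So
$$\Big\|\binom{-s}{i}\Big\|_m\le\frac{S(S+1)\cdots(S+i-1)}{i!}\le S^i.$$
Also $\|\tau\|_m\le\|\tau/\alpha\|_m\le\rho/m$. Therefore

$$\|\mathcal D_n\Pi W\|_m\le\sum_{i\ge1}\Big(\frac{S\rho}m\Big)^i\|\Pi W\|_m\le2(n+p+1)\rho\,\|\Pi W\|_m. \tag{2.9}$$

A fixed member of $\mathcal O_p$ has norm $O(1)$, and a fixed member of $\xi_3\mathcal O_p$ has norm $O(\rho)$. Hence $\|\Pi W\|_m\le1$ implies $\|\mathcal G(\Pi W)\|_m=O(\rho)$, which is at most $1$ for small $\rho$. Since $\Pi\mathcal G(W)=\Pi\mathcal G(\Pi W)$, induction gives $\|\Pi W_j\|_m\le1$ for all $j$. Define

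$$Z_m=\Pi W_m,\qquad X_m=X^\circ+\tau^nZ_m,$$
$$Y_m=\alpha(\mathcal DX_m-X_m)=Y^\circ+\alpha\tau^n(\mathcal D_nZ_m-Z_m).$$

Both $X_m$ and $Y_m$ have norm $O(1)$, and (i) follows.

**Step 5: the defect.** We evaluate $g_i(X_m,Y_m)$ at a triple satisfying (2.3).

Suppose first that $g_i(X,Y)=0$. By (2.8), replacing $Z$ by $W_m$ in this expression gives a member of $\mathcal O_p$ of order greater than $m/p$. All its terms have degree greater than $m$. Replacing $W_m$ by $Z_m$ changes only such terms. Since $g_i(X_m,Y_m)$ has norm $O(1)$, its value is $O(\lambda^m)$.

Suppose next that $g_i(X,Y)>0$. By (2.7), the value is
$$\mu_ie_i+O(\tau^n)=\mu_i\big(e_i(0)+O(\rho)\big),$$
which is positive for small $\rho$.

Thus $\psi=\sum_i\max\{-g_i,0\}$ is $O(\lambda^m)$ at the value of $(X_m,Y_m)$. These values lie in a fixed closed ball. By (2.5), the function $(x,w)\mapsto\|F(x)-w\|$ vanishes wherever $\psi$ does. Lemma 2.2(3) now gives
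$$\|F(X_m)-Y_m\|=O(\lambda^{\nu m})$$
at the triple.

Finally, the value of $\mathcal DX_m$ is $(y-y^+)/\alpha$. For the part $X^\circ$ this identity holds when $\rho$ is small. For the part $\tau^nZ_m$ it holds term by term, with absolute convergence by (2.9). So the value of $F(X_m)-Y_m$ is $y^+-(1-\alpha)y+F(y)$, which proves (ii). □

## 3 Gradient algorithm and its convergence

The algorithm has two integer parameters. The number $m$ is the required number of binary digits, and $r$ controls the regularization.

**Algorithm 3.1.** Given $r\ge2$, $m\ge r$ and $x^0\in\mathbb R^N$, put $K=2^{r^3}m$ and

$$\alpha_k=\Big(\frac m{K+k}\Big)^{1/r}.$$

For $k=0,\dots,2K-1$, compute

$$x^{k+1}=x^k-F(x^k)-\alpha_kx^k. \tag{3.1}$$

Let $q$ be the largest factorial not exceeding $r$, and let $d=qm$. For $i=0,\dots,d$, put $k_i=2K-i\lfloor K/d\rfloor$ and $u_i=\alpha_{k_i}^{1/q}$. Return

$$\bar x=\sum_{i=0}^dw_ix^{k_i},\qquad w_i=\prod_{j\ne i}\frac{u_j}{u_j-u_i}.$$

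For the SFP, (3.1) is iteration (1.2) with constant step $1/L$ and regularization parameter $L\alpha_k$. The weights do not depend on the problem, so $\bar x$ can be accumulated in one extra vector during the run.

**Lemma 3.2.** *We have $K\le k_i\le2K$. Every polynomial $\pi$ of degree at most $d$ satisfies $\sum_iw_i\pi(u_i)=\pi(0)$. Moreover, $\sum_i|w_i|\le(7r)^{2rm}$.*

*Proof.* The first claim is immediate, and the second is Lagrange's formula.

The weights are unchanged if $u_i$ is replaced by $v_i=v(k_i)$, where $v(k)=(3K/(K+k))^{1/(rq)}$. On $[K,2K]$ we have $1\le v\le3/2$ and $|v'|\ge1/(3Krq)$. Since $\lfloor K/d\rfloor\ge K/(2d)$, it follows that $|v_i-v_j|\ge|i-j|/(6rqd)$. Hence

$$\sum_i|w_i|\le\sum_i\frac{(9rqd)^d}{i!\,(d-i)!}=\frac{(18rqd)^d}{d!}\le(18\,\mathrm e\,rq)^d\le(7r)^{2rm}.\qquad\square$$

We can now prove the main result.

**Theorem 3.3.** *Let (A) hold. There is $r_0$, depending only on $F$, such that for all $r\ge r_0$, $m\ge r$ and $x^0\in\mathbb R^N$, Algorithm 3.1 uses $2^{r^3+1}m$ evaluations of $F$ and returns a point with*

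$$\|\bar x-\tilde x\|\le2^{-m}(1+\|x^0\|).$$

*In particular, for a consistent SFP with semialgebraic sets and any fixed $r\ge r_0$, the minimum-norm solution is found to accuracy $\varepsilon$ with $O(\ln(1/\varepsilon))$ evaluations of $\nabla f$.*

*Proof.* Take $p,\rho,\nu,B$ and $X_m$ from Theorem 2.5. For $0\le k\le2K$, consider the triple

$$(\delta,\alpha,\tau)=\Big(\frac1r,\ \alpha_k,\ \frac1{K+k}\Big).$$

Its successor is the triple with index $k+1$. We have $2^{-r^2-1}\le\alpha_k\le2^{-r^2}$ and $\tau=\alpha_k^r/m$. With $t_k=\alpha_k^{1/p}$, the coordinates (2.1) are

$$\xi_1=r^{-1/p},\qquad\xi_2=r^pt_k,\qquad\xi_3=m^{-1/p}\,t_k^{\,r-p^2}. \tag{3.2}$$

Put $\lambda=r^p2^{-r^2/p}/\rho$. Let $r$ be so large that $r>p^2$, $p$ divides $q$, $r^{-1/p}\le\rho$ and $\lambda\le1$. Then all these triples satisfy (2.3).

Let $y^k$ be the value of $X_m$ at the $k$th triple. Lemma 2.1(2) and Theorem 2.5(ii) give

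$$\|x^{k+1}-y^{k+1}\|\le(1-2^{-r^2-1})\|x^k-y^k\|+B\lambda^{\nu m}.$$

Since $K2^{-r^2-1}\ge r^2m$ and $\|y^0\|\le B$, we obtain for $K\le k\le2K$

$$\|x^k-y^k\|\le2^{-r^2m}(\|x^0\|+B)+2^{r^2+1}B\lambda^{\nu m}. \tag{3.3}$$

By (3.2), the value of $\xi^\beta$ at the $k$th triple is $t_k^{\,j}$ times a constant independent of $k$, where $j=\beta_2+(r-p^2)\beta_3$. This value is at most $\lambda^j\|\xi^\beta\|_m$. Keep the terms of $X_m$ with $j\le m$. By Theorem 2.5(i), they define a vector polynomial $\pi$ of degree at most $m$ such that

$$\pi(0)=\tilde x,\qquad\|y^k-\pi(t_k)\|\le B\lambda^m. \tag{3.4}$$

Because $2^{-r^2}\le\lambda\le\lambda^\nu$, estimates (3.3) and (3.4) yield

$$\|x^k-\pi(t_k)\|\le2^{r^2+2}B\lambda^{\nu m}(1+\|x^0\|),\qquad K\le k\le2K.$$

Now $t_{k_i}=u_i^{q/p}$, and $\pi(u^{q/p})$ is a polynomial in $u$ of degree at most $d$. Lemma 3.2 gives $\sum_iw_i\pi(t_{k_i})=\tilde x$. Using the bound on the weights and $r^2+2\le(r+1)m$, we get

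$$\|\bar x-\tilde x\|\le\Big[B\,2^{r+1}(7r)^{2r}\lambda^\nu\Big]^m(1+\|x^0\|).$$

The logarithm of the bracket is $-(\nu\ln2/p)\,r^2+O(r\ln r)$. So the bracket is at most $1/2$ for all large $r$. □

**Remark 3.4.**

(a) With $F=(I-T)/2$, the theorem gives the least-norm fixed point of any semialgebraic nonexpansive map $T:\mathbb R^N\to\mathbb R^N$ that has a fixed point.

(b) The optimality conditions of a semidefinite program form an SFP. Here $C$ is a product of two semidefinite cones and a linear space, and $Q$ is a point. So the theorem covers every semidefinite program that has a primal-dual optimal pair with zero duality gap, however degenerate it is.

(c) An error of norm at most $\eta$ in each step (3.1) changes $\bar x$ by at most $2K(7r)^{2rm}\eta$. For fixed $r$, steps accurate to $O(m)$ digits therefore suffice.

The threshold $r_0$ is not known in advance, so we next ask which rates are possible without it. A *method with predetermined coefficients* specifies, for each budget $n$, real numbers $h^{(n)}_{ij}$ that do not depend on the problem. It computes

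$$z^0=0,\qquad z^i=\sum_{j<i}h^{(n)}_{ij}\nabla f(z^j)\quad(1\le i\le n),$$

and returns $z^n$. This class includes gradient, Halpern and Nesterov iterations with prescribed parameters. It also includes Algorithm 3.1 with $x^0=0$ and $F=\nabla f/2$.

**Theorem 3.5.** *For a sequence $\varepsilon_n\in(0,1]$, the following are equivalent.*

*(i) There is a method with predetermined coefficients that, on every consistent SFP with semialgebraic sets and $\|A\|\le1$, satisfies $\|z^n-\tilde x\|\le\varepsilon_n$ for all $n$ beyond a problem-dependent threshold.*

*(ii) $\ln(1/\varepsilon_n)=o(n)$.*

*Proof.* Assume (ii). Given $n$, take the largest $r\ge2$ for which

$$m:=\lfloor n2^{-r^3-1}\rfloor\ge\max\{r,\log_2(1/\varepsilon_n)\}.$$

Run Algorithm 3.1 with these parameters, $x^0=0$ and $F=\nabla f/2$. If no such $r$ exists, return $0$. At most $n$ gradients are used. By (ii), $r\to\infty$ as $n\to\infty$, so Theorem 3.3 gives (i).

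Assume (i). For $0<s\le1$, take $C=\mathbb R$, $A=\sqrt s$ and $Q=\{\sqrt s\}$. Then $f'(x)=s(x-1)$ and $\tilde x=1$. Hence $1-z^n=\pi_n(s)$, where $\pi_n$ is a polynomial of degree at most $n$ with $\pi_n(0)=1$.

The sets
$$E_j=\{s\in(0,1]:|\pi_n(s)|\le\varepsilon_n\text{ for all }n\ge j\}$$
increase to $(0,1]$, so their measures $\omega_j$ tend to $1$. We use Remez's inequality [7, Theorem 5.1.1]: a polynomial of degree at most $n$ that is bounded by $1$ on a subset of $[0,1]$ of measure $\omega>0$ is bounded on $[0,1]$ by $\cosh(n\operatorname{arcosh}(2/\omega-1))$. Applying it to $\pi_n/\varepsilon_n$ at $s=0$ gives

$$\limsup_{n\to\infty}\frac{\ln(1/\varepsilon_n)}n\le\operatorname{arcosh}(2/\omega_j-1).$$

Letting $j\to\infty$ proves (ii). □

For example, a single method eventually has error at most $\exp(-n/\ln\ln n)$ on each of these problems. Some restriction on the sets is necessary.

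**Proposition 3.6.** *For every method with predetermined coefficients and every positive sequence $\varepsilon_n\to0$, there is a consistent SFP with $C=\mathbb R$, $Ax=(x,0)$ and compact convex $Q\subset\mathbb R^2$ such that $|z^n-\tilde x|>\varepsilon_n$ for infinitely many $n$.*

*Proof.* Let $\mathcal Q$ be the space of compact convex subsets of $[1,2]\times[0,\infty)$ that meet the horizontal axis. It is complete in the Hausdorff metric, and each output $z^n(Q)$ is continuous in $Q$.

If the claim fails, the closed sets
$$\{Q:|z^n(Q)-z^{n'}(Q)|\le\varepsilon_n+\varepsilon_{n'}\text{ for all }n,n'\ge j\}$$
cover $\mathcal Q$. By Baire's theorem, one of them contains a nonempty open set $U$. On $U$ the convergence $z^n\to\tilde x$ is uniform, so $\tilde x(Q)$ is continuous there.

After a small enlargement of a member of $U$, we find $Q\in U$ containing two distinct points $(a_1,0)$ and $(a_2,0)$. For $\eta>0$, the convex hull of $(a_i,0)$ and $Q+(0,\eta)$ defines an SFP whose only solution is $a_i$. Both families of hulls tend to $Q$ as $\eta\to0$. This contradicts continuity. □

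For polyhedral $C$ and $Q$, the map $F$ is piecewise affine with finitely many polyhedral pieces. In that case two consecutive iterates of Halpern's iteration [15] suffice, with no tuning.

**Proposition 3.7.** *Let (A) hold with $F$ piecewise affine. For any $x^1$, let*
$$x^{k+1}=\frac k{k+1}\big(x^k-F(x^k)\big),\qquad k\ge1.$$
*Then $(k+1)x^{k+1}-kx^k$ converges R-linearly to $\tilde x$.*

*Proof.* For small $w$ we have $F(\tilde x+w)=F_0(w)$, where $F_0$ is positively homogeneous, piecewise linear, and satisfies the inequality in (A). Its range is a finite union of polyhedral cones, so it is closed. For small $\alpha$,
$$F_0\big((J_\alpha(0)-\tilde x)/\alpha\big)=-J_\alpha(0)\to-\tilde x.$$
Hence $R=F_0+\tilde x$ has a zero $w^*$.

The vectors $w^k=k(x^k-\tilde x)$ satisfy
$$w^{k+1}=w^k-kF(\tilde x+w^k/k)-\tilde x.$$
This update is nonexpansive and fixes $w^*$ for large $k$. So $\{w^k\}$ is bounded, and eventually $w^{k+1}=w^k-R(w^k)$. With $D_k=\operatorname{dist}(w^k,R^{-1}(0))$, the inequality in (A) then gives
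$$D_{k+1}^2\le D_k^2-\|R(w^k)\|^2.$$
In particular, $R(w^k)\to0$.

By Robinson's theorem on polyhedral maps [19], there is $B$ such that $\operatorname{dist}(w,R^{-1}(0))\le B\|R(w)\|$ whenever $\|R(w)\|$ is small. Thus $D_k$ and $\|R(w^k)\|$ decay geometrically. It remains to note that, for large $k$,
$$(k+1)x^{k+1}-kx^k-\tilde x=w^{k+1}-w^k=-R(w^k).\qquad\square$$

## 4 Conclusions

For a consistent SFP with semialgebraic sets, one extrapolated run of the regularized gradient algorithm finds the minimum-norm solution with $O(\ln(1/\varepsilon))$ gradients, once the parameter $r$ is large enough. Without tuning, the common rates of methods with predetermined coefficients are exactly the subexponential ones. Degeneracy therefore does not force such methods to converge like a power of $1/k$.

These are statements about attainable rates. We have no explicit bound on $r_0$, and the factor $2^{r^3}$ makes Algorithm 3.1 impractical as stated. Finding moderate constants for important nonpolyhedral classes, such as semidefinite feasibility problems, remains open.
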